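# Lipschitz Adaptivity Costs Polynomially Many Projections in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mhammedi, Koolen and van Erven (2019) obtain MetaGrad's regret bound without knowing the Lipschitz constant, using one Euclidean projection in each of $T$ rounds. We determine how many of these projections can be saved. In dimension $d$, a learner that is given a Lipschitz bound needs only $O(d^2\ln T)$ projections in total. We prove that a Lipschitz adaptive learner needs $\Omega\big((T/(d\ln T))^{(d-1)/(d+1)}\big)$, and we give an algorithm with the same exponent. Adaptivity is therefore almost free in regret, but exponentially expensive in projections. Our bounds depend on the gradient norms through the number of learning rates that ever become active, and on the domain through the cost of approximating it by polytopes. For every well-rounded domain, a single algorithm is optimal among deterministic ones up to a factor polynomial in $d$ and $\ln T$.

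## 1. Introduction

We study online convex optimization (OCO) on a bounded convex domain $\mathcal U\subseteq\mathbb R^d$. In round $t$ the learner predicts $\hat u_t\in\mathcal U$ and then observes a gradient $g_t$. Write $r_t^u=\langle\hat u_t-u,g_t\rangle$ for the linearized regret of that round against $u\in\mathcal U$. The guarantee of interest is

$$R_T^u\le\sqrt{\Gamma V_T^u}+\Gamma B_T\quad\text{for all }u\in\mathcal U,\tag{1}$$

where $R_T^u=\sum_{t\le T}r_t^u$, $V_T^u=\sum_{t\le T}(r_t^u)^2$ and $B_T=\max_{t\le T}\|g_t\|$. For $\Gamma=O(d\ln T)$ it yields logarithmic regret on exp-concave losses, among other fast rates.

MetaGrad (van Erven and Koolen, 2016) satisfies (1) with $B_T$ replaced by a bound supplied in advance. Mhammedi, Koolen and van Erven (2019), henceforth MKE, remove that input with their algorithm MetaGrad+L. They also reduce all interaction with the domain to one Euclidean projection per round. They find little overhead relative to earlier methods, and point to the wider question of what adaptivity costs in regret and in run time. We answer this question for the number of projections.

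**Main Contributions.** Let $\Lambda$ be the binary logarithm of the ratio between $B_T$ and the first nonzero gradient norm. For fixed $d\ge2$ and $\Gamma$ a sufficiently large multiple of $\ln T$, the worst-case number of projections needed for (1) is

$$\Theta(\ln T+\Lambda)\ \text{ if }\Lambda\le(T/\ln T)^{\frac{d-1}{d+1}},\qquad \tilde\Theta\big(T^{\frac{d-1}{d+1}}\big)\ \text{ otherwise.}$$

The restarts of MKE remove a term $\ln\Lambda$ from the regret. In the projection count, the dependence on $\Lambda$ is linear and cannot be removed. For $d=\lceil\ln T\rceil$ the lower bound is $\Omega(T/\ln^2T)$, so one projection per round is nearly optimal. These lower bounds allow randomization.

We also prove upper and lower bounds for each individual domain and each sequence of gradient norms. They show that an adaptive learner must either map the whole domain or pay for the learning rates that it activates.

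**Related Work.** The reduction of MKE extends that of Cutkosky and Orabona (2018). Yang et al. (2024) and Wang et al. (2025) lower the cost of second-order methods further, but keep a Euclidean projection in every round. The Lipschitz adaptive method of Yang et al. (2026) also accesses the domain in every round. Logarithmically many projections are known to suffice in stochastic strongly convex optimization (Zhang et al., 2013).

Lower bounds for linear optimization oracles (Aggarwal, 2026; Sinha, 2026; Weibel et al., 2026) concern high dimensions and a known Lipschitz constant. Cutkosky and Boahen (2017) use growing gradients to prove a price in *regret* on unbounded domains. We know of no earlier result showing that an unknown Lipschitz constant forces more calls to the domain.

Our geometric tools go back to Dudley (1974) and Bronshtein and Ivanov (1975). Approximating a convex set with nearly as few queries as that particular set requires was studied in the plane by Daskalakis et al. (2016).

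**Outline.** Section 2 gives the lower bounds and Section 3 the algorithm. Section 4 makes the algorithm adapt to the domain. Proofs are in the appendices.

**Problem Setting and Notation.** Let $d,T\ge2$ and $\Gamma\ge1$, and let $\mathbb B$ be the Euclidean unit ball. A *domain* is a closed convex set with $0\in\mathcal U\subseteq\mathbb B$. The learner knows $d$ and $T$. It learns about $\mathcal U$ only by evaluating the Euclidean projection $\Pi_{\mathcal U}$, which it may do at any points before each prediction. We count these evaluations and no other computation.

An algorithm is **$\Gamma$-adaptive** if, for every domain and gradient sequence, its predictions lie in $\mathcal U$ and (1) holds. A randomized algorithm must achieve this with probability at least $3/4$ for each domain and fixed sequence. Since any sequence can be continued with zeros, the guarantee also applies at each fixed time $t\le T$.

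We write $b_t=\|g_t\|$, $B_t=\max_{s\le t}b_s$ and $S_t=\sum_{s\le t}b_s$. The support function of a set $X$ is $h_X(a)=\max_{x\in X}\langle a,x\rangle$.

## 2. A Lower Bound on the Number of Projections

### 2.1 Counting Active Learning Rates

At time $t$, the clipped MetaGrad of MKE runs the dyadic learning rates between roughly $1/S_t$ and $1/B_t$. We count the rates that ever lie in this window and are a factor $x>0$ below its upper end:

$$\lambda(x)=\big|\{i\in\mathbb Z:\ xB_t\le2^i\le S_t\text{ for some }t\le T\}\big|.$$

**Lemma 1.**

(a) Every norm sequence has $\lambda(x)\le3T/x$.

(b) Let $x\ge1$. Consider the *staircase* of $J$ blocks of $\lceil2x\rceil$ rounds with norms $1,2,4,\dots,2^{J-1}$, followed by zeros. It has $\lambda(x)\ge J$.

(c) Let $x\ge1$ and let $q\ge2$ be an integer. For some $J\ge\lambda(x)/q$, there are times $0=\tau_0<\tau_1<\dots<\tau_J$ and positive numbers $s_1,\dots,s_J$ with
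$$xB_{\tau_j}\le s_j\le S_{\tau_j}\le2s_j,\qquad s_{j+1}\ge2^qs_j.$$

We call the rounds $(\tau_{j-1},\tau_j]$ *phase $j$*. Each phase outweighs all earlier phases together, so past performance cannot compensate for a failure in it.

### 2.2 The Ball

**Theorem 2.** For every norm sequence and $\epsilon\in(0,1]$, there are gradients with these norms on which every randomized $\Gamma$-adaptive algorithm, run with $\mathcal U=\mathbb B$, makes in expectation at least
$$\tfrac12\min\Big\{\epsilon^{-(d-1)/2},\ \tfrac1{14}\lambda(75\Gamma/\epsilon)\Big\}$$
projections.

The gradient direction turns slightly after each phase. The learner must then enter a new cap of the ball, and it needs a projection to verify that this cap belongs to the domain.

**Corollary 3.** For every $\Lambda_0\ge0$, some gradient sequence with $\Lambda\le\Lambda_0$ forces
$$\frac1{28}\Big\lfloor\min\Big\{1+\Lambda_0,\ \Big(\frac T{151\Gamma}\Big)^{\frac{d-1}{d+1}}\Big\}\Big\rfloor$$
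expected projections. If $T/\Gamma$ exceeds an absolute constant, unit gradients force $\Omega(\ln(T/\Gamma))$.

Taking $\Gamma=O(\sqrt T)$ shows that even the basic scale-free bound $O(B_T\sqrt T)$ requires $\Omega(T^{(d-1)/(2d+2)})$ projections.

### 2.3 Arbitrary Domains

Queries $y_i$ with answers $p_i=\Pi_{\mathcal U}(y_i)$ determine a *sandwich* $P\subseteq\mathcal U\subseteq Q$, where
$$P=\operatorname{conv}\{0,p_1,p_2,\dots\},\qquad Q=\{u\in\mathbb B:\langle y_i-p_i,u-p_i\rangle\le0\text{ for all }i\}.$$
Both $P$ and $Q$ are domains that would have given the same answers. The *gap* of the sandwich is their Hausdorff distance, $\max_{\|a\|=1}(h_Q(a)-h_P(a))\le1$. Let $m_{\mathcal U}(\epsilon)$ be the size of the smallest set of queries with gap at most $\epsilon$.

**Theorem 4.** Fix a domain $\mathcal U$, a norm sequence and $\epsilon\in(0,1]$. For every deterministic $\Gamma$-adaptive algorithm there are gradients with these norms on which it makes at least
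$$\min\Big\{m_{\mathcal U}(\epsilon),\ \frac{\lambda(11\Gamma/\epsilon)}{\lceil\log_2(16/\epsilon)\rceil}\Big\}$$
projections.

## 3. An Adaptive Method with Few Projections

### 3.1 A Subroutine for a Limited Range of Scales

We first need a tool that runs until the gradient norms have grown by a factor $T$. It combines continuous exponential weights (Hazan et al., 2007) with cuts near the centroid (Grünbaum, 1960). It works with $\theta=\eta(w,1)\in\mathbb R^{d+1}$, where $\eta$ is a learning rate. This lifting makes MetaGrad's surrogate loss convex, as in Yang et al. (2026). Unexpectedly large gradients are discarded, a variant of the clipping of Cutkosky (2019).

Given $B>0$, initialize $\hat B=B$, $F\equiv0$ and
$$\Theta=\Theta_0=\{\eta(w,1):\|w\|\le2,\ 0\le\eta\le1/(400B)\}.$$

To *test* a point $\eta(w,1)$ with $\eta>0$, compute $p=\Pi_{\mathcal U}(w)$. The test passes if $\|w-p\|\le1/T$. Otherwise let $a=(w-p)/\|w-p\|$, and intersect $\Theta$ with the halfspace
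$$\{(x,\eta):\langle a,x\rangle\le\eta(\langle a,p\rangle+1/T)\}.$$
This removes the tested point and no point of the cone over $\mathcal U+\mathbb B/T$.

To *play* a convex combination $\eta(w_t,1)=\sum_i\alpha_i\eta_i(w^i,1)$ of passed points, predict $\hat u_t=\sum_i(\alpha_i\eta_i/\eta)\Pi_{\mathcal U}(w^i)$. This uses only stored projections. It gives $\hat u_t\in\mathcal U$ and $\|\hat u_t-w_t\|\le1/T$.

**Algorithm 1.** Let $\delta=1/100$ and repeat the following *epoch*. A failed test ends the epoch at once.

1. Let $\mu$ and $\Sigma$ be the mean and covariance of the density proportional to $e^F$ on $\Theta$. Use coordinates $\theta=\mu+\Sigma^{1/2}\xi$ throughout the epoch.
2. Test $\xi=\pm24\delta e_i$ for $i=1,\dots,d+1$. Set $D=D'=0$ and $\omega=\omega'=0$.
3. In each round, play $\xi_t=6(D+D')$ and observe $g_t$. Then:
   - If $b_t>\hat B$, discard the round. Stop if $b_t>TB$. Otherwise set $\hat B=2b_t$, restrict $\Theta$ to $\eta\le1/(400\hat B)$, and end the epoch.
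   - Put $z_t=(-g_t,\langle w_t,g_t\rangle)$ and $y_t=\Sigma^{1/2}z_t$. Add $\langle\theta,z_t\rangle-14\langle\theta,z_t\rangle^2$ to $F(\theta)$. Add $y_t$ to both $D$ and $D'$, and add $\|y_t\|^2$ to $\omega$.
   - If $H:=\|D\|^2+\|D'\|^2+\omega'+\omega\ge\delta^2$, end the epoch.
   - Otherwise, if $\|D'\|_1\ge\delta$, add $\|D'\|^2$ to $\omega'$, reset $D'=0$, and test $\xi=12D$.

**Lemma 5.** Algorithm 1 is well defined and makes at most $K=O(d^2\ln T)$ projections in $T$ rounds. On any initial segment of its run, and for all $u\in\mathcal U$,
$$R^u=O\big(\sqrt{V^u\,d\ln T}+\bar B\,d\ln T\big),$$
where $\bar B$ is the maximum of $B$ and the norms observed.

If $B$ is a valid Lipschitz bound, the algorithm never stops. This is the logarithmic baseline against which Corollary 3 should be compared.

### 3.2 Restarts and Probing

Every restart of Algorithm 1 may cost $K$ more projections. We therefore spend an equal amount on mapping the domain, and use the map for as long as it is accurate enough.

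A *probing strategy* is a deterministic rule that chooses projection queries on the basis of its earlier answers. Let $\mathsf p(\epsilon)$ be the number of queries it needs on $\mathcal U$ to reach gap at most $\epsilon$.

**Algorithm 2.** Given $\gamma\ge d\ln T$ and a probing strategy, repeat for stages $k=1,2,\dots$:

1. Let $P_k$ and $\epsilon_k$ be the inner set and the gap of the probes made so far. Run a fresh copy of MetaGrad+L on the known polytope $P_k$, until the end of its first round $t$ with $\epsilon_kS_t>2\gamma B_t$.
2. Make the next $K$ probes. Run Algorithm 1 with $B=B_t$ until it stops.

Step 1 never calls $\Pi_{\mathcal U}$.

**Theorem 6.** There is an absolute constant $c_0$ such that, for $\Gamma\ge c_0d\ln T$, Algorithm 2 with $\gamma=\Gamma/c_0$ is $\Gamma$-adaptive. For every $\epsilon\in(0,1]$, its number of projections is at most
$$2K+2\min\Big\{\frac{K\Lambda}{\log_2T},\ \ \mathsf p(\epsilon)+K\lambda\Big(\frac\Gamma{c_0\epsilon}\Big)\Big\}.$$

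Probing at a net of a surrounding sphere matches the exponent in Corollary 3.

**Corollary 7.** For $\Gamma\ge c_0d\ln T$, there is a deterministic $\Gamma$-adaptive algorithm whose number of projections is always
$$O\Big(d^2\ln T+\min\Big\{d^2\Lambda,\ \Big(\frac{d^2T\ln T}\Gamma\Big)^{\frac{d-1}{d+1}}\Big\}\Big).$$

## 4. Adapting to the Domain

Some domains are much easier to map than the ball. For a polytope, $m_{\mathcal U}(\epsilon)$ is at most the number of vertices plus the number of facets. The best queries depend on the unknown domain, but a single strategy can compete with them.

**Theorem 8.** For every $r_0\in(0,1]$ there are a probing strategy and a factor $\beta=\operatorname{poly}(d,1/r_0,\ln T)$ such that
$$\mathsf p(\epsilon)\le\beta\,m_{\mathcal U}(\epsilon/\beta)$$
for every domain $\mathcal U\supseteq r_0\mathbb B$ and every $\epsilon\in[1/T,1]$.

The strategy finds a point that its current approximation misses and improves it by local search. We show that the resulting point serves almost as well as one of the unknown optimal ones.

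**Corollary 9.** Let $\Gamma\ge c_0d\ln T$ and
$$N_{\mathcal U}=1+\inf_{1/T\le\epsilon\le1}\big\{m_{\mathcal U}(\epsilon)+T\epsilon/\Gamma\big\}.$$

(a) If a deterministic $\Gamma$-adaptive algorithm never makes more than $n$ projections on $\mathcal U$, then $n+1=\Omega(N_{\mathcal U}/\ln T)$.

(b) Given $r_0$, a single $\Gamma$-adaptive algorithm makes at most $\operatorname{poly}(d,1/r_0,\ln T)\,N_{\mathcal U}$ projections on every domain $\mathcal U\supseteq r_0\mathbb B$.

## 5. Conclusion

In fixed dimension, the $T$ projections of MetaGrad+L can be reduced to $\tilde\Theta(T^{(d-1)/(d+1)})$ and no further. The polynomial lower bound uses gradients that span an exponentially large range. Corollary 7 shows that any such example must do so.

A logarithmic gap remains in the worst case, and we have not determined the polynomial dependence on $d$. Theorem 4 covers only deterministic learners. Finally, our algorithms use exact moments of log-concave distributions, and we make no claim about their running time.

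## Appendix A. Proofs of Section 2

**Proof of Lemma 1.** For a counted index $i$, let $\tau(i)$ be the first time with $S_t\ge2^i$. Since $B_t$ is nondecreasing, $xB_{\tau(i)}\le2^i$.

(a) Let $s\in(2^{i-1},2^i]$ with $i$ counted. The round $t$ with $S_{t-1}<s\le S_t$ satisfies $1/s\le2/(xb_t)$. Integrating $1/s$ over all such $s$, each round contributes at most $2/x$. Hence $\lambda(x)\ln2\le2T/x$.

(b) The end of the block with norm $2^j$ witnesses the index $j+\lceil\log_2x\rceil$.

(c) Take every $q$-th counted index, starting with the first, and call these $i_1<i_2<\cdots$. Put $s_j=2^{i_j}$ and $\tau_j=\tau(i_j)$. Then $S_{\tau_j}\le s_j+B_{\tau_j}\le2s_j$. ∎

We need two further facts. Let $R^+$ and $R^-$ be the sums of the positive and negative parts of $r_1^u,\dots,r_t^u$.

**Lemma 10.** Suppose that $u$ and the predictions lie in $\mathbb B$, that $B_t>0$, and that (1) holds for $u$ at time $t$. If $R^-\le R^+/3$, then $R^+<9\Gamma B_t$.

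**Proof.** Since $|r_s^u|\le2B_t$, we have $V_t^u\le\frac83B_tR^+$. Thus $z=R^+/(\Gamma B_t)$ satisfies $\frac23z\le\sqrt{8z/3}+1$, which fails for $z\ge9$. ∎

**Lemma 11.** For $\sigma\in(0,1]$, a maximal $\sigma$-separated subset of the unit sphere has between $\sigma^{-(d-1)}$ and $(12/\sigma)^{d-1}$ points. Joining points at distance at most $2\sigma$ gives a connected graph.

**Proof.** The open caps of Euclidean radius $\sigma$ around the points cover the sphere. The sphere is connected, and hence so is the graph. Each cap has area at most that of a hemisphere of radius $\sigma$, which gives the lower bound.

The open balls of radius $\sigma/2$ around the points are disjoint and lie in the shell with radii $1\pm\sigma/2$. By volume, their number is at most $2d(1+2/\sigma)^{d-1}\le(12/\sigma)^{d-1}$. ∎

**Proof of Theorem 2.** Apply Lemma 1(c) with $x=75\Gamma/\epsilon$ and $q=7$. Take the graph of Lemma 11 with $\sigma=\sqrt\epsilon$. Let $v_1,\dots,v_J$ follow a depth-first traversal of a spanning tree, staying in place if the traversal finishes. This walk visits at least $\min\{\epsilon^{-(d-1)/2},J/2\}$ distinct points, and $\|v_i-v_j\|\le2\sigma|i-j|$.

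Set $g_t=-b_tv_j$ in phase $j$. Directions after the last phase are arbitrary. Define
$$C_v=\{u\in\mathbb B:\langle u,v\rangle>1-\epsilon/8\}.$$
Points of $C_v$ are at distance less than $\sigma/2$ from $v$, so the caps of distinct visited points are disjoint.

Fix $j$ and put $v=v_j$. Suppose that all predictions up to time $\tau_j$ lie in $\mathbb B\setminus C_v$. In phase $j$ we have $r_t^v\ge\epsilon b_t/8$. In phase $i<j$,
$$r_t^v\ge b_t(\langle v_i,v_j\rangle-1)\ge-2\epsilon(j-i)^2b_t.$$
At time $\tau_j$, therefore,
$$R^+\ge\frac\epsilon8\Big(1-\frac1{64}\Big)s_j\ge0.12\,\epsilon s_j\ge9\Gamma B_{\tau_j},\qquad R^-\le4\epsilon s_j\sum_{k\ge1}\frac{k^2}{128^k}\le\frac{\epsilon s_j}{30}.$$
By Lemma 10, (1) fails for $v$ at time $\tau_j$.

Now run the algorithm on the domains $\mathbb B$ and $\mathbb B\setminus C_v$ with the same random seed. If no answer in the first run lies in $C_v$, the runs coincide. By the previous paragraph they cannot then both meet the guarantee at time $\tau_j$. Each fails with probability at most $1/4$, so some answer lies in $C_v$ with probability at least $1/2$. Summing over the disjoint caps completes the proof. ∎

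**Proof of Corollary 3.** Let $J$ be the integer part in the statement, and assume $J\ge1$. Put $\epsilon=J^{-2/(d-1)}$ and $x=75\Gamma/\epsilon$. The staircase has $\Lambda=J-1$ and occupies at most $151\Gamma J^{(d+1)/(d-1)}\le T$ rounds. Theorem 2 gives $J/28$.

For unit norms, $\lambda(x)\ge\log_2(T/x)-1$. Take $\epsilon=\sqrt{\Gamma/T}$. ∎

**Proof of Theorem 4.** Apply Lemma 1(c) with $x=11\Gamma/\epsilon$ and $q=\lceil\log_2(16/\epsilon)\rceil$. At the start of phase $j$, let $(P,Q)$ be the sandwich of the algorithm's queries. If its gap is at most $\epsilon$, the algorithm has made at least $m_{\mathcal U}(\epsilon)$ queries and we are done.

Otherwise choose a unit vector $v$ and a point $u\in Q$ with $\langle v,u\rangle>h_P(v)+\epsilon$. Use $g_t=-b_tv$ throughout the phase.

Suppose the algorithm makes no query in this phase. Its runs on $P$, $\mathcal U$ and $Q$ then coincide up to time $\tau_j$. So it predicts in $P$ and satisfies (1) for $u$. But $S_{\tau_{j-1}}\le\epsilon s_j/8$, which gives
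$$R^+\ge\tfrac78\epsilon s_j\ge9\Gamma B_{\tau_j},\qquad R^-\le\tfrac14\epsilon s_j\le R^+/3.$$
This contradicts Lemma 10. Hence every phase contains a query. ∎

## Appendix B. Proofs of Section 3

We use the following facts from Lovász and Vempala (2007, Section 5). Marginals of log-concave distributions are log-concave. A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(Z\ge0)\ge1/e$ and $\Pr(|Z|>s)\le e^{1-s}$.

Let $\xi$ be log-concave with mean zero and identity covariance, and let $Z=\langle a,\xi\rangle$ for a unit vector $a$. These facts have three consequences.

- **(L1)** A halfspace containing a point of norm at most $1/4$ has probability at least $1/e-1/4>0.117$. In particular, such points are interior to the support.
- **(L2)** $\mathbb E|Z|^k\le e\,k!$, by integrating the tail bound.
- **(L3)** For $|s|\le1/14$, we have $s^2/4\le\ln\mathbb Ee^{sZ}\le s^2$. Indeed, (L2) gives $|\mathbb Ee^{sZ}-1-s^2/2|\le es^2/13$.

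**Proof of Lemma 5.**

*The algorithm is well defined.* The set $\Theta$ is convex. It always contains the full-dimensional set
$$A=\{\eta(w,1):\|w\|\le1/T,\ 0\le\eta\le1/(400BT^2)\},$$
because $0\in\mathcal U$ and $\hat B\le2TB\le T^2B$. Tested points have $\|\xi\|\le1/4$, so they have $\eta>0$ by (L1).

The point $\xi_t$ is the midpoint of $12(D-D')$ and $24D'$. The first is zero or was tested at the last reset. Since $\|D'\|_1<\delta$, both zero and the second lie in the hull of the points tested in step 2. Thus $\xi_t$ can be played, and $\|\xi_t\|\le1/4$.

*The potential is bounded below.* Define
$$\Phi=\frac1{\operatorname{vol}\Theta_0}\int_\Theta e^{F(\theta)}\,d\theta,$$
which is initially $1$. Note that $\langle\eta(w,1),z_t\rangle=\eta\langle w_t-w,g_t\rangle$. On $A$ this has absolute value at most $1/(50T)$ in each retained round, so $F\ge-1$ on $A$.

For $\theta\in\Theta$, concavity gives $F\ge(F(\theta)-1)/2$ on $(\theta+A)/2\subseteq\Theta$. Hence
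$$\Phi\ge2^{-(d+1)}(2T)^{-d}T^{-2(d+1)}e^{(F(\theta)-1)/2}\ge T^{-7d}e^{F(\theta)/2}.\tag{2}$$
Taking $\theta=0$ shows that $\Phi\ge T^{-7d}$.

*The potential decreases.* Fix an epoch, and take expectations under its initial distribution. In a retained round, $|\langle\theta,z_t\rangle|\le\delta$ on $\Theta$. The variance of $\langle\theta,z_t\rangle$ is $\|y_t\|^2$, so $\|y_t\|\le\delta$. Thus $\|D\|\le2\delta$ and $\omega\le2\delta^2$ throughout the epoch.

The played point is orthogonal to $z_t$, so $\langle\theta,z_t\rangle=\langle\xi-\xi_t,y_t\rangle$. Telescoping the squared norms of $D$ and $D'$ gives
$$\sum_t\langle\xi_t,y_t\rangle=3\big(\|D\|^2+\|D'\|^2+\omega'-2\omega\big).$$
The change in $F$ since the start of the epoch is therefore
$$G(\xi)=\langle\xi,D\rangle-3\big(\|D\|^2+\|D'\|^2+\omega'-2\omega\big)-14\chi(\xi),$$
where $\chi(\xi)=\sum_t\langle\xi-\xi_t,y_t\rangle^2$.

We have $\omega\le\mathbb E\chi\le2\omega$. Minkowski's inequality and (L2) give
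$$(\mathbb E\chi^2)^{1/2}\le\big((24e)^{1/4}+\tfrac14\big)^2\omega\le10\omega.$$
Consequently $\mathbb Ee^{-28\chi}\le1-28\omega+39200\omega^2\le e^{-14\omega}$. Also $\mathbb Ee^{2\langle\xi,D\rangle}\le e^{4\|D\|^2}$ by (L3). Cauchy–Schwarz now yields
$$\mathbb Ee^G\le\exp\big(-\|D\|^2-3\|D'\|^2-3\omega'-\omega\big)\le e^{-H}.\tag{3}$$
So $\Phi$ never exceeds its value at the start of the epoch, and $\Phi\le1$ at all times. An epoch that ends with $H\ge\delta^2$ multiplies $\Phi$ by at most $e^{-\delta^2}$.

At a failed test we have $H<\delta^2$, so $\mathbb E|G|\le\delta+34\delta^2<0.014$. Let $C$ be the removed halfspace. By (L1) and $e^G\ge1+G$,
$$\mathbb E[e^G\mathbf 1_C]\ge\Pr(C)-\mathbb E|G|>0.1.$$
With (3), this shows that the epoch multiplies $\Phi$ by at most $0.9$.

*Counting projections.* At most $1+\log_2T$ epochs end by changing $\hat B$. Since $\Phi\ge T^{-7d}$, there are $O(d\ln T)$ epochs in all. Each reset adds at least $\delta^2/(d+1)$ to $\omega'$, so an epoch has at most $3(d+1)$ tests.

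*Regret.* Let $\tilde R$ and $\tilde V$ be the sums of $\langle w_t-u,g_t\rangle$ and of its square over retained rounds. For $0<\eta\le1/(400\hat B)$ we have $\eta(u,1)\in\Theta$. Then (2) and $\Phi\le1$ give
$$\eta\tilde R-14\eta^2\tilde V\le14d\ln T.$$
Optimizing over $\eta$,
$$\tilde R\le28\sqrt{\tilde Vd\ln T}+5600\hat Bd\ln T,\qquad\text{with }\hat B\le2\bar B.$$
Replacing $w_t$ by $\hat u_t$ changes each of $\tilde R$ and $\sqrt{\tilde V}$ by at most $\bar B$. The norms of successive discarded rounds more than double, so these rounds contribute at most $4\bar B$. ∎

**Proof of Theorem 6.** We use the theorem of MKE (Section 3.2) that, on a known domain, MetaGrad+L satisfies (1) at all times up to $T$ with $O(d\ln T)$ in place of $\Gamma$.

Consider step 1 of stage $k$. By its stopping rule, $\epsilon_k\sum b_t\le(2\gamma+1)B_T$, where the sum is over the rounds of this step. Given $u\in\mathcal U$, choose $u'\in P_k$ with $\|u-u'\|\le\epsilon_k$. On these rounds,
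$$R^u\le R^{u'}+(2\gamma+1)B_T,\qquad\sqrt{V^{u'}}\le\sqrt{V^u}+B_T\sqrt{2\gamma+1}.$$
The regret of the step is thus $O(\sqrt{\gamma V_T^u}+\gamma B_T)$. By Lemma 5, the same holds for step 2.

As in the restart argument of MKE, only the last two stages matter. Suppose the last stage is $k\ge2$. In stage $k-1$, Algorithm 1 received some input $B$ and stopped at a norm above $TB$. All rounds before that run contribute at most $2TB\le2B_T$, and at most three steps remain. If $k=1$, there are at most two steps. In both cases $R_T^u\le C(\sqrt{\gamma V_T^u}+\gamma B_T)$ for an absolute $C\ge1$. Take $c_0=C^2$.

Each execution of step 2 costs at most $2K$ projections. Each completed execution multiplies $B_t$ by more than $T$, so there are at most $1+\Lambda/\log_2T$ executions.

For the other bound, at most $1+\mathsf p(\epsilon)/K$ executions have $\epsilon_k>\epsilon$. If an execution with $\epsilon_k\le\epsilon$ starts after round $t$, then $S_t>2\gamma B_t/\epsilon$. So $\lfloor\log_2S_t\rfloor$ is counted by $\lambda(\gamma/\epsilon)$. These indices are distinct, because a completed execution contains a norm above $TB_t\ge S_t$ and therefore doubles the sum. ∎

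**Proof of Corollary 7.** We use the construction of Dudley and of Bronshtein and Ivanov. Probe at twice the points of Lemma 11, with $\sigma=\sqrt\epsilon$.

For a unit vector $a$, let $u$ maximize $\langle a,\cdot\rangle$ on $Q$. Choose $s\ge1$ so that $y=u+sa$ has norm $2$. Some probe $y'$ is within $2\sigma$ of $y$. Its answer $p$ satisfies $\langle y'-p,u-p\rangle\le0$, so
$$s\langle a,u-p\rangle\le\langle y-y',u-p\rangle-\|u-p\|^2\le\sigma^2.$$
The gap is thus at most $\epsilon$, and $\mathsf p(\epsilon)\le(144/\epsilon)^{(d-1)/2}$. Also $\mathsf p(1)=0$.

Put $M=(KT/\Gamma)^{(d-1)/(d+1)}$ and $\epsilon=\min\{1,144M^{-2/(d-1)}\}$. Then $\mathsf p(\epsilon)\le M$, and Lemma 1(a) gives $K\lambda(\Gamma/(c_0\epsilon))=O(M)$. Apply Theorem 6. ∎

## Appendix C. Proofs of Section 4

We first describe a procedure that enlarges an inner approximation. We then apply it to both the domain and its polar.

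Let $X\subseteq W\subseteq\mathbb B$ be nonempty compact convex sets, with $X$ known. Fix $\kappa\in(0,1)$, and put $\zeta=1/(100\sqrt d)$ and $\epsilon'=\zeta^2\kappa$. A *call* at $a\in\mathbb B$ returns some $x\in W$ with $\langle a,x\rangle\ge h_W(a)-\epsilon'$. With $a$ uniform on $\mathbb B$, define
$$\psi_X(x)=\ln\mathbb E_a\exp\Big(\frac{\langle a,x\rangle-h_X(a)}\kappa\Big).$$

The numerator is concave and $2$-Lipschitz in $a$. Integrating over $(1-\kappa)a_0+\kappa\mathbb B$ shows that, for every $a_0\in\mathbb B$,
$$\psi_X(x)\ge\frac{\langle a_0,x\rangle-h_X(a_0)}\kappa-4-d\ln\frac1\kappa.\tag{4}$$

A *climb* starts at $x\in W$ with $\psi_X(x)\ge1$, keeps $X$ fixed, and repeats these steps:

1. Compute the mean $\bar a$ and covariance $\Sigma$ of the log-concave density on $\mathbb B$ proportional to the integrand of $\psi_X(x)$.
2. Make calls at the $2d$ points $\bar a\pm\zeta\Sigma^{1/2}e_i$, which lie in $\mathbb B$ by (L1).
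3. If a call at $a$ returns $x'$ with $\langle a,x'-x\rangle\ge5\epsilon'$, move to $x'$. Otherwise stop.

After a climb, $X$ is enlarged within $W$ so that it contains the final point. It may also grow between climbs.

**Lemma 12.** Suppose that initially $h_W-h_X\le\Psi\kappa$ on $\mathbb B$. Suppose also that some set $Y\subseteq W$ of at most $M$ points satisfies $h_W\le h_{X\cup Y}+\epsilon'$ on $\mathbb B$. Then each climb makes at most $2d(\Psi/\zeta^2+1)$ calls, and there are at most $M(3\Psi+1)$ climbs.

**Proof.** Let $a=\bar a+\Sigma^{1/2}\xi$ have the density in step 1. For any point $x'$, write
$$\langle a,x'-x\rangle/\kappa=\alpha+\langle w,\xi\rangle.$$
Then $\psi_X(x')-\psi_X(x)=\alpha+\ln\mathbb Ee^{\langle w,\xi\rangle}$.

We claim that $\ln\mathbb Ee^{\langle w,\xi\rangle}\ge\zeta\|w\|-4\zeta^2$. For $\|w\|\le4\zeta$ this follows from Jensen's inequality. For larger $w$ it follows from (L3) at $s=4\zeta$, because $s^{-1}\ln\mathbb Ee^{sZ}$ is nondecreasing in $s>0$.

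A move has $\alpha+\zeta\|w\|\ge5\zeta^2$, so it raises $\psi_X$ by at least $\zeta^2$. Since $\psi_X\le\Psi$ on $W$, the bound on calls follows.

Now let $x$ be the final point of a climb. Choose $y\in X\cup Y$ with $\langle\bar a,y\rangle\ge h_W(\bar a)-\epsilon'$, and define $\alpha$ and $w$ with $x'=y$. Then $\alpha\ge-\zeta^2$. The stopping condition gives $\alpha+\zeta\|w\|_\infty\le6\zeta^2$. Therefore $\|w\|\le7\zeta\sqrt d=0.07$.

By Jensen's inequality,
$$\psi_X(y)\ge\psi_X(x)+\alpha>0.$$
As $\psi_X\le0$ on $X$, we conclude that $y\in Y$.

The enlarged set $X'$ satisfies $h_{X'}(a)\ge\frac12(h_X(a)+\langle a,x\rangle)$. By Cauchy–Schwarz,
$$\psi_{X'}(y)\le\tfrac12\psi_X(x)+\alpha+\tfrac12\ln\mathbb Ee^{2\langle w,\xi\rangle}.$$
For $0\le s\le0.14$, (L2) gives $\mathbb Ee^{sZ}\le1+s^2/2+es^3/(1-s)\le1.02$. So the last term is at most $0.01$, and
$$\psi_X(y)-\psi_{X'}(y)\ge\tfrac12\psi_X(x)-0.01\ge\tfrac13.$$

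The value $\psi_X(y)$ starts at no more than $\Psi$, never increases, and is positive whenever $y$ is chosen. Each $y\in Y$ is thus chosen at most $3\Psi+1$ times. ∎

**Proof of Theorem 8.** Let $(P,Q)$ be the current sandwich, and write $X^\circ=\{a:h_X(a)\le1\}$ for the polar. We use the two pairs
$$(X,W)=(P,\mathcal U)\qquad\text{and}\qquad(X,W)=(r_0Q^\circ,\ r_0\mathcal U^\circ).$$
Both lie in $\mathbb B$, because $r_0\mathbb B\subseteq\mathcal U$. (If an answer contradicts this inclusion, the strategy stops.)

A query $y$ with answer $p\ne y$ supplies the point $n=(y-p)/\langle y-p,p\rangle$. The set $Q^\circ$ is the convex hull of $\mathbb B$ and these points.

If a sandwich has gap at most $\rho$, then $Q\subseteq(1+\rho/r_0)\mathcal U$. So both of its pairs satisfy
$$h_W-h_X\le\rho/r_0\quad\text{on }\mathbb B.\tag{5}$$

*Implementing calls.* For the first pair, return $p=\Pi_{\mathcal U}(a/\epsilon')$. Then $\langle a,u-p\rangle\le\epsilon'\langle p,u-p\rangle\le\epsilon'$ for all $u\in\mathcal U$.

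For the second pair, return $0$ if $a=0$. Otherwise we may assume $\|a\|=1$ by homogeneity. The ray through $a$ leaves $\mathcal U$ at some $s^*\in[r_0,1]$, and $h_W(a)=r_0/s^*$. Bisection with $O(\ln(2/(r_0\epsilon')))$ projections finds an infeasible query $sa$ with $s\le(1+\epsilon')s^*$. Its point $n$ satisfies $\langle n,sa\rangle>1$, so $r_0n$ is a valid answer.

In both cases, the returned point belongs to $X$ once the sandwich is updated.

*The strategy.* Work through the levels $\Delta=1/2,1/4,\dots$. At the start of a level, the gap is at most $2\Delta$. Put
$$\vartheta=r_0\Delta/4,\qquad\kappa=\frac\vartheta{8d\ln(d/\vartheta)}.$$
Then $\epsilon'\le\vartheta$ and $\vartheta/\kappa\ge5+d\ln(1/\kappa)$.

While the gap exceeds $\Delta$, choose a unit vector $v$ and a point $z\in Q$ with $\langle v,z\rangle>h_P(v)+\Delta$. At least one of the following holds:

- $h_{\mathcal U}(v)-h_P(v)\ge\Delta/2$. Then the first pair has $h_W(v)-h_X(v)\ge2\vartheta$.
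- $\langle v,z\rangle\ge h_{\mathcal U}(v)+\Delta/2\ge(1+\Delta/2)h_{\mathcal U}(v)$. Then $h_{\mathcal U^\circ}(z)\ge1+\Delta/2$, while $h_{Q^\circ}(z)\le1$. So the second pair has $h_W(z)-h_X(z)\ge2\vartheta$.

Keeping the sandwich fixed, make a call at $v$ for the first pair and at $z$ for the second. One of the returned points exceeds the corresponding $h_X$ by at least $\vartheta$ in the direction called. By (4) it has $\psi_X\ge1$. Climb from it, and then update the sandwich with all projections made.

*Counting.* Apply (5) to the sandwich at the start of the level, and also to a smallest sandwich with gap at most $r_0\epsilon'$. This shows that both pairs satisfy the assumptions of Lemma 12 with
$$\Psi=\frac{2\Delta}{r_0\kappa}=\frac{64d\ln(d/\vartheta)}{r_0^2},\qquad M=m_{\mathcal U}(r_0\epsilon').$$
Here $Y$ consists of the points $p$, respectively $r_0n$, of that smallest sandwich.

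For $\Delta\ge1/(2T)$, the quantities $\Psi$, $\zeta^{-2}$, $\Delta/(r_0\epsilon')$ and the cost of a call are all at most $\operatorname{poly}(d,1/r_0,\ln T)$. Summing over the $O(\ln T)$ levels down to the first $\Delta\le\epsilon$ proves the theorem. ∎

**Proof of Corollary 9.** (a) Put $q=\lceil\log_2(16T)\rceil$ and $\epsilon=\min\{1,\,23(n+1)q\Gamma/T\}\ge1/T$. We claim that $m_{\mathcal U}(\epsilon)\le n$.

This is clear if $\epsilon=1$. Otherwise, the staircase with $x=11\Gamma/\epsilon$ and $(n+1)q$ blocks fits into $T$ rounds. The second term in Theorem 4 is then at least $n+1$, so the first is at most $n$. Hence $N_{\mathcal U}\le(n+1)(1+23q)$.

(b) Run Algorithm 2 with the strategy of Theorem 8. For any $\epsilon\in[1/T,1]$, apply Theorem 6 with accuracy $\min\{1,\beta\epsilon\}$. By Theorem 8 and Lemma 1(a), the number of projections is at most
$$2K+2\beta\,m_{\mathcal U}(\epsilon)+6c_0\beta K\,T\epsilon/\Gamma.$$
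Taking the infimum over $\epsilon$ completes the proof. ∎
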